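# A blessing of dimensionality for tensor-train Fredholm networks with ridge kernels, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately ridge kernels on $[-1,1]^s$ can be resolved by tensor trains of rank $r$ with $n$ basis functions per variable. For the Heaviside kernel in a unit direction $a$ with $\|a\|_\infty^2\le 1/2$, the smallest squared $L^2$ error over all bases has exact order $\|a\|_{2n}/n+1/r$, and polynomials attain this order. If $n\ge2$ and the entries of $a$ have comparable size, the first term decays with the dimension. For Tikhonov-regularized training with this kernel on data in $[1/2,1]^{s-1}$, we prove upper and lower bounds on the worst-case excess loss of the best tensor train. They agree up to absolute constants and a factor $\log^2(2r)$ in the rank term.

## 1. Introduction

Low-rank tensor formats make it possible to fit linear models with exponentially many coefficients, and small ranks often work well in practice [1, 2]. Such methods require a choice of univariate basis functions, of their number $n$ (the mode size), and of the rank $r$.

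Gelß, Issagali, and Kornhuber [3] use this approach to train *Fredholm networks*, which are infinitely wide shallow networks described by a parameter function on a box $Q\subset\mathbb R^s$. They discretize a Tikhonov-regularized loss in a separable ansatz space and minimize it over tensor trains. Their a priori estimate [3, Proposition 4.4] assumes piecewise constant ansatz functions and exact solution of the linear system. Their two larger experiments instead use three polynomials per variable with $r=10$, and two polynomials per variable with $r=20$ and $s=197$. We ask what such coarse discretizations can achieve, and whether other bases could do better.

Our first main result, Theorem 4.4, answers this for a single Heaviside kernel $H(a\cdot\eta)$ on $Q=[-1,1]^s$. If $\|a\|_2=1$ and $\|a\|_\infty^2\le1/2$, then the smallest squared $L^2$ error over all tensor trains of rank $r$ in all separable spaces of mode size $n$ equals

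$$\frac{\|a\|_{2n}}{n}+\frac1r$$

up to absolute constants. Polynomials attain this order, so even a basis adapted to $a$ gains only a constant factor. If the entries of $a$ have comparable size, the first term is of order $s^{-1/4}$ for $n=2$ and $s^{-1/3}$ for $n=3$. The discretization error then tends to zero as the dimension grows, without any refinement. For the ReLU and $n\ge2$, the exact order is the cube of the same expression.

Our second main result, Theorems 5.2 and 5.4, concerns training with the Heaviside kernel and Tikhonov parameter $\varepsilon$. Consider the excess of the regularized loss of the best polynomial tensor train over that of the exact solution. Its supremum $\mathcal E$ over data in $[1/2,1]^{s-1}$ with labels in $[-1,1]$ satisfies

$$c\min\Big\{1,\frac1\varepsilon\Big(\frac{s^{-\frac12+\frac1{2n}}}{n}+\frac1r\Big)\Big\}\le\mathcal E\le C\min\Big\{1,\frac1\varepsilon\Big(\frac{s^{-\frac12+\frac1{2n}}}{n}+\frac{\log^2(2r)}r\Big)\Big\}$$

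with absolute constants. The lower bound holds for every separable ansatz space, even one chosen after seeing the data. The upper bound also holds for logistic activations of any slope. It comes with a residual estimate that does not assume exact linear solution.

General bounds on tensor ranks are usually derived from isotropic or mixed Sobolev regularity [4, 5, 6]. Dimension-independent bounds for half-spaces are known from noise stability [7], but these do not improve with the dimension. That multilinear terms dominate smooth functions of long sums is familiar from the theory of symmetric statistics [8]. To our knowledge, the exact order and its optimality over all separable spaces are new. The main tool is an extension, up to a constant, of Ball's integral inequality [9] from constant functions to arbitrary $n$-dimensional spaces. For training, a Nyström approximation [10] with about $1/\varepsilon$ kernels, each factorized with rank $1/\varepsilon$, would give ranks of about $\varepsilon^{-2}$. We reach nearly $\varepsilon^{-1}$ by selecting individual plane waves from a Fourier representation in the spirit of Barron [11].

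Section 2 fixes the setting, and Section 3 proves the integral inequality. Sections 4 and 5 treat single kernels and training, respectively. Section 6 names the remaining gaps. A column selection result is recalled in the Appendix.

## 2. Fredholm networks in tensor-train format

### 2.1. Kernels, data, and loss functional

Let $s=d+1\ge2$ and $Q=[-1,1]^s$. For $A\subset\{1,\dots,s\}$ we write $Q_A=[-1,1]^A$, and $a_A$ is the restriction of $a\in\mathbb R^s$ to $A$. These cubes carry the *normalized* Lebesgue measure, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Compared with [3], this only rescales $\varepsilon$. The orthogonal projection onto a subspace $S$ is $P_S$. Constants $c,C>0$ are absolute unless a subscript indicates otherwise.

Data points $x\in X\subset\mathbb R^d$ are identified with $(x,1)\in\mathbb R^s$. The activation $\sigma$ is the Heaviside function $H$ or a logistic function $\sigma_\kappa(z)=1/(1+e^{-\kappa z})$. In Section 4 we also consider $H_m(z)=z_+^m/m!$, where $H_0=H$ and $H_1$ is the ReLU. The Fredholm network with parameter function $v\in L^2(Q)$ is

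$$\mathcal Gv(x)=(\psi_x,v),\qquad \psi_x(\eta)=\sigma(x\cdot\eta).$$

The data consist of a probability measure $\mu$ on $X$ and a function $F\in L^2(X,\mu)$. This covers both function data and point data. We set

$$J(v)=\|F-\mathcal Gv\|_\mu^2,\qquad J_\varepsilon(v)=J(v)+\varepsilon\|v\|^2 .$$

The minimizer of $J_\varepsilon$ is $u_\varepsilon=\mathcal G^*(\mathcal G\mathcal G^*+\varepsilon)^{-1}F$, and the *excess loss* of $v$ is

$$J_\varepsilon(v)-J_\varepsilon(u_\varepsilon)=\|\mathcal G(v-u_\varepsilon)\|_\mu^2+\varepsilon\|v-u_\varepsilon\|^2. \tag{1}$$

### 2.2. Separable ansatz spaces and tensor trains

A *separable space of mode size $n$* is a space $L=V_1\otimes\dots\otimes V_s$ with arbitrary $V_k\subset L^2(-1,1)$ of dimension at most $n$. An example is the space $\mathcal P_n$ of polynomials of degree less than $n$ in each variable.

Let $\mathcal T_r$ be the set of functions $v(\eta)=U_1(\eta_1)\cdots U_s(\eta_s)$, where $U_k$ is a real $r_{k-1}\times r_k$ matrix with entries in $L^2(-1,1)$, $r_k\le r$, and $r_0=r_s=1$. We write $v\in\mathcal T_r(L)$ if the entries of each $U_k$ lie in $V_k$. We use three standard facts.

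- **(T1)** Ranks add under sums, and $P_L$ maps $\mathcal T_r$ into $\mathcal T_r(L)$.
- **(T2)** If $f$ lies in an $r$-dimensional shift-invariant space of continuous functions, then $f(a\cdot\eta)\in\mathcal T_r$. The cores are the matrices of the shifts by $a_k\eta_k$, cf. [12]. This applies to algebraic and trigonometric polynomials.
- **(T3)** Let $A=\{1,\dots,k\}$ have complement $B$. Every $v\in\mathcal T_r$ lies in $S\otimes L^2(Q_B)$, where $S$ is spanned by the at most $r$ entries of $U_1\cdots U_k$.

The training problem of [3] then takes the following form.

**Problem 2.1.** Find $u_{L,r}\in\mathcal T_r(L)$ minimizing $J_\varepsilon$ over $\mathcal T_r(L)$.

A solution exists because $\mathcal T_r(L)$ is closed in the finite-dimensional space $L$ and $J_\varepsilon$ is coercive.

### 2.3. Marginals of the cube

For $a\ne0$, let $p_a$ be the density of $a\cdot\eta$. It is even and log-concave, hence nonincreasing on $[0,\infty)$. Ball's theorem [9], that hyperplane sections of the unit cube have volume at most $\sqrt2$, implies

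$$\|p_a\|_\infty\le1/\|a\|_2. \tag{2}$$

If $\|a\|_2\le1$, comparison with Gaussian moments and the monotonicity of $p_a$ give, for integers $k\ge1$,

$$\mathbb E(a\cdot\eta)^{2k}\le k^k,\qquad z^{2k}p_a(z)\le k\,\mathbb E|a\cdot\eta|^{2k-1}\le k^{k+1}. \tag{3}$$

If $\|a\|_2=1$, then (2) and Chebyshev's inequality show that $1/4<|a\cdot\eta|\le2$ has probability at least $5/12$. Hence $p_a(1/4)\ge1/9$, and by scaling

$$p_a\ge\tfrac19\ \text{ on }[-\tfrac18,\tfrac18]\qquad\text{if }\tfrac12\le\|a\|_2\le1. \tag{4}$$

## 3. The bandwidth of separable ansatz spaces

### 3.1. Bandwidth

Let $S$ be a finite-dimensional space of real square-integrable functions on a cube of any dimension. We define its *bandwidth in direction* $a\ne0$ by

$$W(S,a)=\frac1{2\pi}\int_{\mathbb R}\|P_S\,e^{ita\cdot\eta}\|^2\,dt .$$

For an orthonormal basis $(\phi_j)$ of $S$, put $R_j(z)=p_a(z)\,\mathbb E[\phi_j\mid a\cdot\eta=z]$ and $R=(\sum_jR_j^2)^{1/2}$. Then $(f(a\cdot\eta),\phi_j)=\int fR_j$ for bounded $f$, and $\int R_j^2\le\|p_a\|_\infty$. Minkowski's inequality and Plancherel's theorem yield

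$$\|P_Sf(a\cdot\eta)\|\le\int|f|R,\qquad \int R^2=W(S,a)\le\|p_a\|_\infty\dim S. \tag{5}$$

The last bound suffices for ranks. Separable spaces, whose dimension can be $n^s$, need a finer estimate.

### 3.2. An integral inequality

**Proposition 3.1.** Let $V\subset L^2(-1,1)$ have dimension at most $n$, and let $\beta(\omega)=\|P_Ve^{i\omega\eta}\|^2$. Then

$$\int_{\mathbb R}\beta(\omega)^q\,d\omega\le12\pi n\,q^{-1/(2n)}\qquad\text{for all }q\ge1 .$$

For constant functions, $\beta(\omega)=(\sin\omega/\omega)^2$, and this is Ball's inequality [9] with a larger constant. Estimate (7) below is of a type known from super-resolution [13, 14].

*Proof.* By (5), $\int\beta\le\pi n$. For $0<\delta\le1/2$, the set $E_\delta=\{\beta\ge1-\delta\}$ is compact and has measure at most $2\pi n$. We claim that

$$|E_\delta|\le4\pi e\,n\,\delta^{1/(2n)}. \tag{6}$$

Let $0<\Delta<|E_\delta|/n$, so that $\Delta\le2\pi$. Choosing points from left to right, we find $\omega_0<\dots<\omega_n$ in $E_\delta$ with gaps at least $\Delta$. Since $\dim V\le n$, some nontrivial combination $g=\sum_jc_je^{i\omega_j\eta}$ is orthogonal to $V$. Therefore

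$$\|g\|=\|(I-P_V)g\|\le\sqrt\delta\sum_j|c_j| .$$

To bound the coefficients, fix $j$. For $l\ne j$, set $h_l=\min\{1/n,\ \pi/|\omega_j-\omega_l|\}$ and

$$D_lg(\eta)=g(\eta+h_l)-e^{i\omega_lh_l}g(\eta).$$

The operator $D_l$ annihilates $e^{i\omega_l\eta}$. It multiplies $e^{i\omega_j\eta}$ by a factor of modulus

$$2\sin\frac{h_l|\omega_j-\omega_l|}{2}\ge\min\Big\{\frac{2|\omega_j-\omega_l|}{\pi n},\,2\Big\}\ge\frac{|j-l|\Delta}{\pi n}.$$

The product $\prod_{l\ne j}D_l$ is a sum of $2^n$ shifts by amounts in $[0,1]$, with unimodular coefficients. Applying it to $g$ and taking the root mean square over $(-1,0)$ gives

$$|c_j|\;j!\,(n-j)!\,\Big(\frac{\Delta}{\pi n}\Big)^n\le2^n\sqrt2\,\|g\| .$$

Since $\sum_j1/(j!(n-j)!)=2^n/n!$ and $n!\ge\sqrt2\,(n/e)^n$, we obtain

$$\sum_j|c_j|\le(4\pi e/\Delta)^n\|g\|. \tag{7}$$

Thus $1\le\sqrt\delta\,(4\pi e/\Delta)^n$, which proves (6).

Outside $E_{1/2}$ we have $\beta^q\le2^{1-q}\beta$. On $E_{1/2}$ we use $\beta^q\le e^{-q(1-\beta)}=\int_{1-\beta}^\infty qe^{-q\delta}d\delta$. By Fubini's theorem and (6),

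$$\int\beta^q\le2^{1-q}\pi n+4\pi e\,n\,\Gamma\big(1+\tfrac1{2n}\big)\,q^{-1/(2n)} .$$

The assertion follows from $2^{1-q}\le q^{-1/2}$, $\Gamma\le1$ on $[1,2]$, and $1+4e<12$. ∎

The inequality passes to tensor products by Hölder's inequality, as in [9].

**Proposition 3.2.** Every separable space $L$ of mode size $n$, in any number of variables, satisfies $W(L,a)\le6n/\|a\|_{2n}$ for all $a\neq0$.

*Proof.* We have $\|P_Le^{ita\cdot\eta}\|^2=\prod_k\beta_k(ta_k)$, where $\beta_k$ belongs to $V_k$. Factors with $a_k=0$ are at most one and can be dropped. For the others, put $q_k=(\|a\|_{2n}/|a_k|)^{2n}$, so that $\sum_k1/q_k=1$. Proposition 3.1 gives

$$\int\beta_k(ta_k)^{q_k}\,dt\le\frac{12\pi n}{|a_k|}\,q_k^{-1/(2n)}=\frac{12\pi n}{\|a\|_{2n}} .$$

Hölder's inequality with exponents $q_k$ completes the proof. ∎

## 4. Optimal factorization of ridge kernels

### 4.1. Upper bounds

**Proposition 4.1.** Let $n>m\ge0$, $\|a\|_2=1$, and $b\in\mathbb R$. Then

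$$\operatorname{dist}\big(H_m(a\cdot\eta+b),\mathcal P_n\big)^2\le\frac4\pi\Big(\frac{e\|a\|_{2n}}n\Big)^{2m+1}.$$

*Proof.* Let $\rho_T\in L^2(\mathbb R)$ have Fourier transform $(it)^{-m-1}\mathbf 1_{|t|>T}$, and put $f_T=H_m-\rho_T$. Then $f_T^{(m+1)}$ has Fourier transform $\mathbf 1_{|t|\le T}$. So $f_T$ is smooth, and

$$\int\rho_T^2\le\frac{T^{-2m-1}}\pi,\qquad\int\big(f_T^{(n)}\big)^2\le\frac{T^{2n-2m-1}}\pi. \tag{8}$$

By Taylor's formula at zero and Young's inequality, a smooth function $g$ on $[-1,1]$ has distance at most $\|g^{(n)}\|/n!$ from the polynomials of degree less than $n$. The projection onto $\mathcal P_n$ is a product of commuting univariate projections $P_k$, and $I-\prod_kP_k\le\sum_k(I-P_k)$. With (2) and (8), this gives

$$\operatorname{dist}\big(f_T(a\cdot\eta+b),\mathcal P_n\big)^2\le\sum_k\frac{a_k^{2n}}{n!^2}\,\frac{T^{2n-2m-1}}\pi .$$

For $T=n/(e\|a\|_{2n})$, the right-hand side is at most $T^{-2m-1}/\pi$. The same bound holds for $\|\rho_T(a\cdot\eta+b)\|^2$. Now apply the triangle inequality. ∎

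The logistic function is an average of shifted Heaviside functions, $\sigma_\kappa(z)=\int H(z+b)\sigma_\kappa'(b)\,db$. For $\sigma=H$ and for every $\sigma_\kappa$, we therefore have

$$\operatorname{dist}(\psi_x,\mathcal P_n)^2\le\frac4n\,\frac{\|x\|_{2n}}{\|x\|_2}. \tag{9}$$

The factorization in [3, Appendix A.3] uses one Fourier series on an interval containing the range of $a\cdot\eta$. With $r$ terms it reaches frequencies of order $r/\|a\|_1$, and $\|a\|_1$ can be as large as $\sqrt s$. We remove this loss by giving each frequency band its own period.

**Proposition 4.2.** If $\|a\|_2=1$, then $\operatorname{dist}(H_m(a\cdot\eta),\mathcal T_r)^2\le C_m\,r^{-2m-1}$.

*Proof.* For $r<8(m+1)$, the zero function suffices. Otherwise let $K$ be the largest integer with $4\cdot2^K\le r$. Then $2^K>m$.

Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ near zero. Let $\rho\in L^2(\mathbb R)$ have Fourier transform $(1-\chi(t))(it)^{-m-1}$. Put $f=H_m-\rho$ and $h(z)=\rho(z)-2^{-m}\rho(2z)$. The Fourier transform of $h$ is $(\chi(t/2)-\chi(t))(it)^{-m-1}$, so $h$ is a Schwartz function with spectrum in $[-2,2]\setminus\{0\}$. We have

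$$H_m(z)=f(z)+\sum_{j=0}^{K-1}2^{-jm}h(2^jz)+2^{-Km}\rho(2^Kz).$$

We insert $z=a\cdot\eta$ and approximate each of the three parts with error at most $C_m2^{-K(m+1/2)}$. By (2), the last part can be dropped.

Since $f^{(m+1)}$ has Fourier transform $\chi$, we have $|f^{(k)}|\le1$ for $k>m$. Replace $f$ by its Taylor polynomial of degree $k-1$, where $k=2^K$. By (3), the error is at most $k^{k/2}/k!\le C_mk^{-m-1/2}$.

Replace $h(2^jz)$ by its periodization with period $\tau_j=2^{(K-j)/2}$. By Poisson summation, this is a trigonometric polynomial with at most $2^j\tau_j$ frequencies. For $|y|\ge1$,

$$\int h\big(2^j(z-y)\big)^2p_a(z)\,dz\le C_m2^{-j}|y|^{-4m-4}.$$

This follows from (3) on $|z|\ge|y|/2$ and from the decay of $h$ elsewhere. Summing the square roots over nonzero multiples $y$ of $\tau_j$, we find that periodization causes an error of at most $C_m2^{-j/2}\tau_j^{-2m-2}$. The total error of the middle part is thus at most

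$$C_m\sum_{j<K}2^{-j(m+1/2)}\,2^{-(K-j)(m+1)}\le C_m2^{-K(m+1/2)} .$$

By (T1) and (T2), the approximation has rank at most $2^K+\sum_{j<K}2^{(K+j)/2}\le4\cdot2^K\le r$. ∎

### 4.2. Lower bounds

We call a partition $\{1,\dots,s\}=A\cup B$ *balanced* for a unit vector $a$ if $\|a_A\|_2\ge1/2$ and $\|a_B\|_2\ge1/2$.

**Proposition 4.3.** Let $A\cup B$ be balanced for $a$, and let $S\subset L^2(Q_A)$ be finite-dimensional. Then, with $W=W(S,a_A)$,

$$\operatorname{dist}\big(H_m(a\cdot\eta),\,S\otimes L^2(Q_B)\big)^2\ge c_m(1+W)^{-2m-1}.$$

*Proof.* Denote the distance by $D$, and let $Z=a_A\cdot\eta_A$. Conditioning on $b=a_B\cdot\eta_B$ and using (4), we get

$$D^2\ge\frac19\int_{|b|\le1/8}\|(I-P_S)H_m(Z+b)\|^2\,db .$$

For $0<\theta\le1/(16(m+1))$, consider the B-spline

$$\Phi(z)=\theta^{-m}\sum_{j=0}^{m+1}(-1)^j\binom{m+1}jH_m(z-j\theta).$$

It is nonnegative, is supported in $[0,(m+1)\theta]$, and has integral $\theta$. In particular, $\int\Phi^2\ge\theta/(m+1)$. By the triangle inequality,

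$$\int_{|b|\le1/16}\|(I-P_S)\Phi(Z+b)\|^2\,db\le9\cdot4^{m+1}\theta^{-2m}D^2. \tag{10}$$

For $|b|\le1/16$, (4) gives $\|\Phi(Z+b)\|^2\ge\theta/(9(m+1))$. On the other hand, (5) and Young's inequality give

$$\int_{\mathbb R}\|P_S\Phi(Z+b)\|^2\,db\le\theta^2W .$$

So the left-hand side of (10) is at least $\theta/(72(m+1))-\theta^2W$. The choice $\theta=1/(144(m+1)(1+W))$ yields $D^2\ge c_m\theta^{2m+1}$. ∎

**Theorem 4.4.** Let $n>m\ge0$ and $r\ge1$. Let $\|a\|_2=1$ and $\|a\|_\infty^2\le1/2$. Then every separable space $L$ of mode size $n$ satisfies

$$\operatorname{dist}\big(H_m(a\cdot\eta),\mathcal T_r(L)\big)^2\ge c_m\Big(\frac{\|a\|_{2n}}n+\frac1r\Big)^{2m+1}.$$

For $L=\mathcal P_n$, the reverse inequality holds with a constant $C_m$.

*Proof.* Let $k$ be minimal with $a_1^2+\dots+a_k^2\ge1/4$. This sum is less than $3/4$, so $A=\{1,\dots,k\}$ and its complement $B$ form a balanced partition. Let $v\in\mathcal T_r(L)$. By (T3), (2), and (5), $v$ lies in a space $S\otimes L^2(Q_B)$ with $W(S,a_A)\le2r$. Proposition 4.3 gives the lower bound $c_mr^{-2m-1}$.

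Next, exchange $A$ and $B$ if necessary so that $\|a_A\|_{2n}\ge\|a\|_{2n}/\sqrt2$. Then $v\in S\otimes L^2(Q_B)$ with $S=\bigotimes_{j\in A}V_j$, and Proposition 3.2 gives $1+W(S,a_A)\le10n/\|a\|_{2n}$. Proposition 4.3 now gives the lower bound $c_m(\|a\|_{2n}/n)^{2m+1}$. The larger of the two bounds proves the first assertion.

The second assertion follows from Propositions 4.1 and 4.2, from (T1), and from $\|f-P_Lv\|\le\|f-P_Lf\|+\|f-v\|$. ∎

**Example 4.5.** Let $m=0$ and $a=s^{-1/2}(1,\dots,1)$, and impose no rank constraint. The optimal squared error is then of order $s^{-1/2+1/(2n)}/n$. For piecewise constants on $n$ equal intervals, $\beta(\omega)=(\sin(\omega/n)/(\omega/n))^2$. Their bandwidth is thus $n$ times that of the constant functions, and $W\le2n$ in Proposition 4.3. Their squared error is at least $c/n$ in every dimension. They need at least $c\,s^{1/4}$ intervals per variable to match the two functions $1$ and $\eta_k$.

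**Remark 4.6.** By (2), $\|\sigma_\kappa(x\cdot\eta)-H(x\cdot\eta)\|^2\le1/(\kappa\|x\|_2)$. With $a=x/\|x\|_2$ as in Theorem 4.4, the lower bound for $m=0$ therefore extends to the logistic kernel whenever $\kappa\|x\|_2(\|a\|_{2n}/n+1/r)\ge C$.

## 5. Training by tensor trains

### 5.1. A priori estimates

Training involves the kernels of all data points at once. As usual for projection methods [15], we measure the quality of a subspace $S\subset L^2(Q)$ by

$$\gamma(S)=\|\mathcal G(I-P_S)\|=\sup_{\|\alpha\|_\mu\le1}\operatorname{dist}(\mathcal G^*\alpha,S).$$

Our bounds are expressed through

$$\Theta=\frac1n\int_X\frac{\|x\|_{2n}}{\|x\|_2}\,d\mu(x)+\frac{\log^2(2r)}r .$$

For $X=[1/2,1]^d$, the integral is at most $2s^{-1/2+1/(2n)}$. In general it is at most one, and for sparse data it need not decay with $s$.

**Proposition 5.1.** Let $\sigma=H$ or $\sigma=\sigma_\kappa$. For every $\mu$, there is a linear space $S\subset\mathcal T_r(\mathcal P_n)$ with $\gamma(S)^2\le C\Theta$.

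*Proof.* For $r\le2$, take $S=\{0\}$. Otherwise let $k=\lfloor(r-1)/2\rfloor$. For $m=0$ and $T=k$, the function $f_T$ in (8) is

$$f_T(z)=\frac12+\int_0^k\frac{\sin tz}{\pi t}\,dt .$$

Define

$$\phi_{x,t}(\eta)=\frac{\sin(t\,x\cdot\eta/\|x\|_2)}{\min\{1,t\}},\qquad d\nu(t)=\frac{dt}{\pi\max\{1,t\}}\quad\text{on }(0,k).$$

Then $\|\phi_{x,t}\|\le1$, and $\nu$ has mass $\Lambda=(1+\log k)/\pi$. By (2) and (8),

$$\Big\|\psi_x-\frac12-\int w_x(t)\,\phi_{x,t}\,d\nu(t)\Big\|^2\le\frac1{\pi k} \tag{11}$$

holds for $\sigma=H$ with $w_x=1$. Averaging over shifts with the even density $\sigma_\kappa'$ shows that (11) holds for $\sigma_\kappa$ with $w_x(t)=\int\cos(tb/\|x\|_2)\,\sigma_\kappa'(b)\,db$. In both cases $|w_x|\le1$.

Apply Proposition A.1 to $\phi_{x,t}$ under the probability measure $\mu\otimes\nu/\Lambda$. Let $S_0$ be spanned by the selected functions and the constant function. Then $S_0\subset\mathcal T_{2k+1}\subset\mathcal T_r$ by (T1) and (T2). For $v\perp S_0$, the Cauchy–Schwarz inequality gives

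$$\int\Big(\int w_x(t)(\phi_{x,t},v)\,d\nu\Big)^2d\mu\le\Lambda\iint(\phi_{x,t},v)^2\,d\nu\,d\mu\le\frac{2\Lambda^2}k\|v\|^2 .$$

Together with (11), this yields $\gamma(S_0)\le(\sqrt2\Lambda+1)/\sqrt k$.

Finally, let $S=P_{\mathcal P_n}S_0$, which lies in $\mathcal T_r(\mathcal P_n)$ by (T1). The triangle inequality gives $\gamma(S)\le\gamma(S_0)+\gamma(\mathcal P_n)$. Since $\gamma(\mathcal P_n)^2\le\int\operatorname{dist}(\psi_x,\mathcal P_n)^2d\mu$, the assertion follows from (9). ∎

**Theorem 5.2.** Let $\sigma=H$ or $\sigma=\sigma_\kappa$, and let $L=\mathcal P_n$. For all data and all $\varepsilon>0$, every solution of Problem 2.1 satisfies

$$J_\varepsilon(u_{L,r})\le\Big(1+\frac{C\Theta}\varepsilon\Big)J_\varepsilon(u_\varepsilon). \tag{12}$$

In particular, its excess loss is at most $\min\{1,C\Theta/\varepsilon\}\|F\|_\mu^2$. If moreover $F=\mathcal G\mathcal G^*w$ for some $w\in L^2(X,\mu)$, then

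$$J(u_{L,r})\le C\,(\varepsilon^2+\Theta^2)\,\|w\|_\mu^2. \tag{13}$$

*Proof.* Take $S$ from Proposition 5.1. Put $\gamma=\gamma(S)$, $v=P_Su_\varepsilon$, and $z=u_\varepsilon-v$. Then $v\in\mathcal T_r(L)$ and $\|\mathcal Gz\|_\mu\le\gamma\|z\|$. By the Cauchy–Schwarz inequality,

$$J(v)\le\big(J(u_\varepsilon)^{1/2}+\gamma\|z\|\big)^2\le(1+\gamma^2/\varepsilon)\big(J(u_\varepsilon)+\varepsilon\|z\|^2\big).$$

Adding $\varepsilon\|v\|^2$ and using $\|v\|^2+\|z\|^2=\|u_\varepsilon\|^2$ proves (12). The bound on the excess loss follows because both minima are at most $J_\varepsilon(0)=\|F\|_\mu^2$.

If $F=\mathcal G\mathcal G^*w$, then $\alpha=(\mathcal G\mathcal G^*+\varepsilon)^{-1}F$ satisfies $\|\alpha\|_\mu\le\|w\|_\mu$. We have $u_\varepsilon=\mathcal G^*\alpha$ and $F-\mathcal Gu_\varepsilon=\varepsilon\alpha$. In particular, $\|z\|\le\gamma\|w\|_\mu$. By (1) and the minimality of $u_{L,r}$,

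$$\|\mathcal G(u_{L,r}-u_\varepsilon)\|_\mu^2\le\|\mathcal Gz\|_\mu^2+\varepsilon\|z\|^2\le(\gamma^2+\varepsilon)\gamma^2\|w\|_\mu^2 .$$

Hence $J(u_{L,r})^{1/2}\le(2\varepsilon+\gamma^2)\|w\|_\mu$, which gives (13). ∎

The condition $F=\mathcal G\mathcal G^*w$ follows from the assumptions of [3, Proposition 4.4]. Thus (13) is a counterpart of that estimate for polynomial tensor trains. It requires no $H^1$ regularity of $u_\varepsilon$.

### 5.2. Limits for all separable ansatz spaces

**Proposition 5.3.** Let $\|F\|_\mu=1$ and $\mathcal G\mathcal G^*F=\lambda F$. Assume that $(\mathcal G^*F,v)^2\le\lambda'\|v\|^2$ with $0<\lambda'\le\min\{\varepsilon,\lambda/2\}$. Then the excess loss of $v$ is at least $\frac18\min\{1,\lambda/\varepsilon\}$.

*Proof.* With $y=(F,\mathcal Gv)_\mu$, we have

$$J_\varepsilon(v)\ge(1-y)^2+\frac{\varepsilon y^2}{\lambda'}\ge\frac\varepsilon{\varepsilon+\lambda'}. \tag{14}$$

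Since $J_\varepsilon(u_\varepsilon)=\varepsilon/(\varepsilon+\lambda)$, the excess loss is at least

$$\frac{\varepsilon(\lambda-\lambda')}{(\varepsilon+\lambda')(\varepsilon+\lambda)}\ge\frac\lambda{4(\varepsilon+\lambda)}. \qquad∎$$

**Theorem 5.4.** Let $\sigma=H$, let $d,n,r\ge1$ and $\varepsilon>0$, and put

$$\Theta_0=\frac{s^{-\frac12+\frac1{2n}}}n+\frac1r .$$

There are two equally weighted data points in $[1/2,1]^d$ with labels $\pm1$ such that

$$J_\varepsilon(v)-J_\varepsilon(u_\varepsilon)\ge c\min\{1,\Theta_0/\varepsilon\}$$

for every separable space $L$ of mode size $n$ and every $v\in\mathcal T_r(L)$.

*Proof.* Let $a=s^{-1/2}(1,\dots,1)$, let $A=\{1,\dots,\lfloor s/2\rfloor\}$, and let $B$ be its complement. This partition is balanced, $B$ contains the bias index $s$, and $\|a_A\|_{2n}\ge\frac12s^{-1/2+1/(2n)}$. As in the proof of Theorem 4.4, each $v\in\mathcal T_r(L)$ lies in a space $S\otimes L^2(Q_B)$ with

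$$W(S,a_A)\le\min\big\{2r,\ 12n\,s^{\frac12-\frac1{2n}}\big\}\le14/\Theta_0 .$$

Let $0<\theta\le1$ and $x^+=(1,\dots,1)$. Let $x^-$ have entries $1/(1+\theta)$ on $A$ and $1$ on $B$. Set $F(x^\pm)=\pm1$. With $Z=a_A\cdot\eta_A$ and $Y=-a_B\cdot\eta_B$, we have $\mathcal G^*F=g/2$, where

$$g=\psi_{x^+}-\psi_{x^-}=H(Z-Y)-H\big(Z-(1+\theta)Y\big).$$

Both kernels have squared norm $1/2$. Hence $\mathcal G\mathcal G^*F=\lambda F$ with $\lambda=\|g\|^2/4$.

Almost everywhere, $|g|$ is the indicator of the event that $Z$ lies between $Y$ and $(1+\theta)Y$. By (4),

$$\lambda\ge\frac1{4\cdot81}\int_{|y|\le1/16}\theta|y|\,dy\ge c_1\theta,\qquad c_1=10^{-5}.$$

By (5), and since $y^2p_{a_B}(y)\le1$ by (3),

$$\|(P_S\otimes I)g\|^2\le\int p_{a_B}(y)\Big(\int_1^{1+\theta}|y|\,R(\tau y)\,d\tau\Big)^2dy\le\theta\int_1^{1+\theta}\!\!\int R(\tau y)^2\,dy\,d\tau\le\theta^2\,W(S,a_A).$$

Thus $(\mathcal G^*F,v)^2\le\lambda'\|v\|^2$ with $\lambda'=4\theta^2/\Theta_0$.

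Now choose $\theta=\frac{c_1}8\min\{\Theta_0,\sqrt{\varepsilon\Theta_0}\}$, which depends on neither $L$ nor $v$. Then $\theta\le1$ and $\lambda'\le\min\{\varepsilon,\lambda/2\}$. Moreover, $\lambda/\varepsilon\ge c\min\{1,\Theta_0/\varepsilon\}$. Proposition 5.3 completes the proof. ∎

Theorems 5.2 and 5.4 together give the bounds on $\mathcal E$ stated in the introduction.

**Remark 5.5.** The failure is also visible in the unregularized loss. For $\varepsilon\le\Theta_0$, choose $\theta=\frac12\varepsilon^{2/3}\Theta_0^{1/3}$ instead. Then $J(u_\varepsilon)\le(\varepsilon/\lambda)^2\le C(\varepsilon/\Theta_0)^{2/3}$. For $v=u_{L,r}$, (14) and $J_\varepsilon(v)\le1$ give $y\le2\lambda'/\varepsilon$. Hence $J(u_{L,r})\ge1-4(\varepsilon/\Theta_0)^{1/3}$. As $\varepsilon/\Theta_0\to0$, the exact solution fits these data, while the tensor-train solution does no better than the zero function.

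The two data points above are close to each other. In high dimensions, the rank term also arises for well-separated data and for logistic kernels.

**Example 5.6.** Let $\sigma=H$ or $\sigma=\sigma_\kappa$. Put $q=\max\{2r,\lceil\sqrt{r/\varepsilon}\,\rceil\}$ and $d=4q$. For $j=1,\dots,q$, take the four points $e_k+e_l$ with

$$k\in\{2j-1,\,2j\},\qquad l\in\{2q+2j-1,\,2q+2j\},$$

and give them equal weights and labels $(-1)^{k+l}$. Then $\mathcal G^*F=\frac1{4q}\sum_jg_j$, where $g_j=\sum_{k,l}(-1)^{k+l}\sigma(\eta_k+\eta_l+\eta_s)$. The number $G=\|g_j\|^2\le4$ depends only on $\sigma$. It is positive because $\sigma$ is not affine on $[-3,3]$.

The function $g_j$ is odd under the exchange of the variables in either of its two pairs, and even under exchanges in all other pairs. This gives $\mathcal G\mathcal G^*F=\lambda F$ with $\lambda=G/(16q)$. It also shows that the $g_j$, viewed as operators across the cut after variable $2q$, have mutually orthogonal ranges, and so do their adjoints. The largest squared singular value of $\mathcal G^*F$ is therefore at most $\lambda/q$.

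Hence Proposition 5.3 applies to every $v\in\mathcal T_r$ with $\lambda'=r\lambda/q\le\min\{\varepsilon,\lambda/2\}$. The excess loss is at least $c_\sigma\min\{1,1/(r\varepsilon)\}$.

## 6. Conclusion and outlook

For Heaviside kernels without a dominant coordinate, the polynomial ansatz spaces used in [3] are optimal among all separable spaces up to a constant factor. For data in $[1/2,1]^d$ and unrestricted ranks, two polynomials per variable give a vanishing worst-case excess loss exactly when $\varepsilon s^{1/4}\to\infty$. For three polynomials, the condition is $\varepsilon s^{1/3}\to\infty$. A small worst-case excess loss also requires ranks of order at least $\varepsilon^{-1}$. With a sufficiently large mode size, ranks of order $\varepsilon^{-1}\log^2(1/\varepsilon)$ suffice as $\varepsilon\to0$, whatever the dimension and the number of data points.

We do not know whether the factor $\log^2(2r)$ in Theorem 5.2 can be removed. It is absent for a single kernel by Theorem 4.4. Our lower bounds hold for every tensor train, and hence for every solver. The upper bounds concern global minimizers with exactly evaluated kernels, and it remains open whether alternating schemes attain them.

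## Appendix A. Column selection

Up to the constant, the following result is a consequence of [16, Theorem 1]. We include a short proof by the barrier method of Batson, Spielman, and Srivastava [17].

**Proposition A.1.** Let $\phi$ be a random element of a separable real Hilbert space with $\|\phi\|\le1$. For each $k\ge1$, there are at most $k$ values of $\phi$ such that $\mathbb E(\phi,v)^2\le2\|v\|^2/k$ for all $v$ orthogonal to these values.

*Proof.* Let $D=\frac12\mathbb E\,\phi\otimes\phi$. We select values one at a time. Let $E_j$ be the orthogonal complement of the first $j$ values, and let $D_j$ be the compression of $D$ to $E_j$. We maintain the conditions

$$I-jD_j>0,\qquad\operatorname{tr}\,D_j(I-jD_j)^{-1}\le\tfrac12. \tag{15}$$

They hold for $j=0$. They imply $\|D_j\|\le1/(j+2)$, which for $j=k$ proves the assertion.

Suppose that (15) holds for some $j<k$. If $D_j=0$, we stop. Otherwise put $N=I-(j+1)D_j$, which is positive definite on $E_j$, and let $Y=D_jN^{-1}$ have eigenvalues $y_i\ge0$. The trace in (15) equals $\sum_iy_i/(1+y_i)$. By the Cauchy–Schwarz inequality,

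$$(\operatorname{tr}Y)^2\le\tfrac12\big(\operatorname{tr}Y+\operatorname{tr}Y^2\big). \tag{16}$$

Let $\xi=P_{E_j}\phi$. If $\xi\ne0$, the compression of $N$ to $E_j\cap\xi^\perp$ is positive definite. Its inverse, extended by zero, is

$$N^{-1}-\frac{N^{-1}\xi\otimes N^{-1}\xi}{(\xi,N^{-1}\xi)} .$$

Selecting this value of $\phi$ therefore makes the trace in (15) at step $j+1$ equal to

$$\operatorname{tr}Y-\frac{(N^{-1}\xi,D_jN^{-1}\xi)}{(\xi,N^{-1}\xi)} .$$

The numerator has expectation $2\operatorname{tr}Y^2$, and the denominator has expectation $2\operatorname{tr}Y$. So for some value of $\phi$ with $\xi\ne0$, the quotient is at least $\operatorname{tr}Y^2/\operatorname{tr}Y$. By (16), the new trace is then at most $1/2$. ∎

## References

1. S. Klus and P. Gelß. Tensor-based algorithms for image classification. *Algorithms* 12 (2019).
2. F. Wesel and K. Batselier. Large-scale learning with Fourier features and tensor decompositions. arXiv:2109.01545.
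3. P. Gelß, A. Issagali, and R. Kornhuber. Fredholm integral equations for function approximation and the training of neural networks. arXiv:2303.05262.
4. R. Schneider and A. Uschmajew. Approximation rates for the hierarchical tensor format in periodic Sobolev spaces. *J. Complexity* 30 (2014).
5. M. Griebel and H. Harbrecht. Analysis of tensor approximation schemes for continuous functions. arXiv:1903.04234.
6. M. Griebel, H. Harbrecht, and R. Schneider. Low-rank approximation of continuous functions in Sobolev spaces with dominating mixed smoothness. arXiv:2203.04100.
7. Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.
8. E. B. Dynkin and A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* 11 (1983).
9. K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97 (1986).
10. F. Bach. Sharp analysis of low-rank kernel matrix approximations. *Proc. COLT* (2013).
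11. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39 (1993).
12. I. V. Oseledets. Constructive representation of functions in low-rank tensor formats. *Constr. Approx.* 37 (2013).
13. D. L. Donoho. Superresolution via sparsity constraints. *SIAM J. Math. Anal.* 23 (1992).
14. L. Demanet and N. Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385.
15. R. Plato and G. Vainikko. On the regularization of projection methods for solving ill-posed problems. *Numer. Math.* 57 (1990).
16. M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. arXiv:2204.12621.
17. J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).
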